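\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\epi}{\mathrm{epi}}

\begin{document}

\title[Normal cones for the bilateral minimal time function]{A Short Proof of the Normal Cone Formula for the Bilateral Minimal Time Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of L. V. Nguyen's theorem that the Fr\'echet normals to the epigraph of the bilateral minimal time function are exactly the Fr\'echet normals to its sub-level sets, completed by the value of the Hamiltonian. Both inclusions come from one estimate along one curve, and the only result quoted in the proof is Peano's existence theorem. The dynamics need only be continuous. The off-diagonal subdifferential formulas, on which the original proof rests, become corollaries.
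\end{abstract}
\maketitle

\section{Introduction}

Consider the differential inclusion
\begin{equation}\label{DI}
\dot z(u)\in F(z(u))\qquad\text{for a.e. }u,
\end{equation}
where the multifunction $F:\R^n\rightrightarrows\R^n$ has nonempty compact convex values. Its bilateral minimal time function assigns to two points $\alpha,\beta\in\R^n$ the infimum $T(\alpha,\beta)\in[0,+\infty]$ of the times in which solutions of (\ref{DI}) travel from $\alpha$ to $\beta$. Its Hamiltonian is
$$h(x,p)=\min_{v\in F(x)}\langle v,p\rangle .$$

The function $T$ goes back to Clarke and Nour \cite{CN04}. For the unilateral problem, in which the target is fixed, Wolenski and Zhuang \cite[Theorem 5.1]{WY98} expressed proximal subgradients through $h$ and normals to sub-level sets. Nour \cite[Theorem 4.10]{N06} obtained the bilateral counterpart. The correspondence between proximal normals to sub-level sets and to the epigraph was proved for unilateral problems with Lipschitz dynamics in \cite{LN16}, after a more restrictive result in \cite{CNN}. For the bilateral function, Nguyen \cite[Theorem 3.6]{LN17} proved that if $0<r=T(\alpha,\beta)<+\infty$, then
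$$
(\zeta,\theta,\lambda)\in\widehat N_{\epi(T)}(\alpha,\beta,r)
\iff
\begin{cases}
(\zeta,\theta)\in\widehat N_{\{T\le r\}}(\alpha,\beta),\\
\lambda=h(\alpha,\zeta),
\end{cases}
$$
and that in this situation $h(\alpha,\zeta)=h(\beta,-\theta)\le0$. This is the main result of \cite{LN17}, and we reprove it as Theorem \ref{Main}.

The proof in \cite{LN17} first establishes the equality of the two Hamiltonians, and then computes the Fr\'echet subdifferential and the singular subdifferential separately (Proposition 3.2 and Theorems 3.3 and 3.5 there). The two computations involve arguments by contradiction with five cases in all. They use the existence of optimal trajectories, Gronwall's lemma, and a theorem of \cite{WY98} on $C^1$ trajectories with prescribed initial velocity.

We replace all of this by Proposition \ref{Shift}. It says that a point $(x,y,t)$ of the epigraph near $(\alpha,\beta,r)$ can be moved to any nearby height without decreasing $\langle\zeta,x\rangle+h(\alpha,\zeta)t$ to first order. Moving nearby points \emph{to} height $r$ proves one implication, and moving $(\alpha,\beta,r)$ \emph{away from} height $r$ proves the other. Errors are measured by distance in the epigraph, so we need no bound on $T(x,y)-r$ and no separate treatment of horizontal normals. The end point $y$ is never moved, and the equality of the two Hamiltonians follows afterwards by reversing time.

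The two motions that we use, forward along a nearly optimal trajectory and backward with a velocity that minimizes the Hamiltonian, are not new. They appear in \cite{WY98,LN16,LN17}, and the same pairing of forward and backward motions underlies Frankowska's treatment of lower semicontinuous solutions of Hamilton--Jacobi equations \cite{F93}. Producing trajectories from a nearest-point selection is also classical \cite{AC}. Our contribution is to combine the motions into one estimate from which the whole theorem follows.

Section 2 fixes the notation and the assumptions. Section 3 contains the proof and its consequences.

\section{Preliminaries}

\subsection{Notations and basic facts}
We write $\|\cdot\|$ for the Euclidean norm, $\bar B(x,\delta)$ for a closed ball and $d_H$ for the Hausdorff distance. The \emph{Fr\'echet normal cone} $\widehat N_S(p)$ to a set $S\subset\R^m$ at $p\in S$ consists of the vectors $\xi$ such that
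$$\langle\xi,q-p\rangle\le o(\|q-p\|)\qquad\text{as } q\to p,\ q\in S .$$
It is a convex cone, and $S$ need not be closed. By the dimension of a cone we mean that of its linear span. If a function $g$ is finite at $p$, its \emph{Fr\'echet subdifferential} and \emph{Fr\'echet singular subdifferential} at $p$ are
\begin{align*}
\widehat\partial g(p)&=\{\xi:(\xi,-1)\in\widehat N_{\epi(g)}(p,g(p))\},\\
\widehat\partial^\infty g(p)&=\{\xi:(\xi,0)\in\widehat N_{\epi(g)}(p,g(p))\}.
\end{align*}

We use Peano's theorem backward in time; see \cite[Chapter II]{H}.

\begin{Theorem}[Peano]\label{Peano}
Let $\delta,M>0$, and let $f:\bar B(x,\delta)\to\R^n$ be continuous with $\|f\|\le M$. Then $\dot z=f(z)$ has a $C^1$ solution $z:[-\delta/M,0]\to\bar B(x,\delta)$ with $z(0)=x$.
\end{Theorem}

\subsection{The bilateral minimal time function}
Our standing assumptions are the following.
\begin{itemize}
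\item[(A1)] The values of $F$ are nonempty, compact and convex.
\item[(A2)] $F$ is continuous with respect to $d_H$.
\end{itemize}
They are implied by the assumptions of \cite{LN17}, which are (A1), local Lipschitz continuity and linear growth.

Under (A1) and (A2), $F$ is bounded on bounded sets. Moreover, for each $v\in\R^n$, the point $f_v(x)$ of $F(x)$ nearest to $v$ depends continuously on $x$. Indeed, if $x_k\to x$, then every cluster point of the bounded sequence $f_v(x_k)$ lies in $F(x)$ and has distance $\lim_k\mathrm{dist}(v,F(x_k))=\mathrm{dist}(v,F(x))$ from $v$, so it equals $f_v(x)$.

A \emph{trajectory} is an absolutely continuous solution of (\ref{DI}) on a compact interval. With $\inf\emptyset=+\infty$, we put
\begin{align*}
T(x,y)&=\inf\{\tau\ge0:\text{some trajectory } z \text{ has } z(0)=x,\ z(\tau)=y\},\\
\mathcal R(r)&=\{(x,y)\in\R^n\times\R^n:T(x,y)\le r\},\\
\epi(T)&=\{(x,y,t)\in\R^n\times\R^n\times\R:T(x,y)\le t\}.
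\end{align*}
The multifunction $-F$ also satisfies (A1) and (A2), and its trajectories are those of $F$ run backward. Its minimal time function and Hamiltonian are therefore
\begin{equation}\label{rev}
T^-(x,y)=T(y,x),\qquad h^-(x,p)=h(x,-p).
\end{equation}

\section{Normal cones for the bilateral minimal time function}

Throughout this section, $\alpha,\beta\in\R^n$ satisfy $0<r:=T(\alpha,\beta)<+\infty$. In particular $\alpha\ne\beta$. We begin by moving a point of the epigraph from height $t$ to height $s$.

\begin{Proposition}\label{Shift}
Fix $\zeta\in\R^n$ and let $\mu=h(\alpha,\zeta)$. For $(x,y,t)\in\epi(T)$ and $s\in\R$, put
$$\Delta=\|(x,y,t)-(\alpha,\beta,r)\|+|s-r| .$$
If $\Delta>0$ is small enough, there is $x'\in\R^n$ such that $(x',y,s)\in\epi(T)$, $\|x'-\alpha\|=O(\Delta)$ and
\begin{equation}\label{key}
\langle\zeta,x\rangle+\mu t\le\langle\zeta,x'\rangle+\mu s+o(\Delta).
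\end{equation}
These estimates are uniform in $x,y,t,s$.
\end{Proposition}

\begin{proof}
Let $\delta=\|\alpha-\beta\|/3$, let $M>0$ bound $F$ on $\bar B(\alpha,2\delta)$, and choose $v\in F(\alpha)$ with $\langle\zeta,v\rangle=\mu$. Suppose that $0<\Delta<\min\{1,\delta,\delta/(2M)\}$. Then $y\notin\bar B(x,\delta)$, and $M$ bounds $F$ on this ball.

Take a trajectory $z:[0,\tau]\to\R^n$ from $x$ to $y$ with $\tau\le t+\Delta^2$. It must leave $\bar B(x,\delta)$ and cannot do so before time $\delta/M$, so $\tau\ge\delta/M>2\Delta$. By Theorem \ref{Peano}, extend $z$ to $[-\delta/M,0]$ as a solution of $\dot z=f_v(z)$ in $\bar B(x,\delta)$. The extended curve is a trajectory, and
\begin{equation}\label{near}
\|z(u)-\alpha\|\le(1+2M)\Delta\qquad\text{for }|u|\le2\Delta .
\end{equation}
Set
$$\sigma=t-s+\Delta^2,\qquad x'=z(\sigma).$$
Since $|\sigma|\le2\Delta$, (\ref{near}) gives $\|x'-\alpha\|=O(\Delta)$. The curve $z$ goes from $x'$ to $y$ in time $\tau-\sigma\le s$, so $(x',y,s)\in\epi(T)$.

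Let $\eta$ be the supremum of $d_H(F(\cdot),F(\alpha))$ on $\bar B(\alpha,(1+2M)\Delta)$. By (A2), $\eta\to0$ as $\Delta\to0$. By (\ref{near}):
\begin{itemize}
\item a.e. on $(0,2\Delta)$, $\dot z$ is within $\eta$ of $F(\alpha)$, so $\langle\zeta,\dot z\rangle-\mu\ge-\eta\|\zeta\|$;
\item on $(-2\Delta,0)$, $\dot z=f_v(z)$ is within $\eta$ of $v$, so $\langle\zeta,\dot z\rangle-\mu\le\eta\|\zeta\|$.
\end{itemize}
Hence, whatever the sign of $\sigma$,
$$\langle\zeta,x'-x\rangle-\mu\sigma=\int_0^\sigma\bigl(\langle\zeta,\dot z(u)\rangle-\mu\bigr)\,du\ge-2\eta\|\zeta\|\Delta .$$
This gives (\ref{key}), with the error term $2\eta\|\zeta\|\Delta+|\mu|\Delta^2$.
\end{proof}

We can now prove \cite[Theorem 3.6]{LN17}, assuming only (A1) and (A2).

\begin{Theorem}\label{Main}
Let $0<r=T(\alpha,\beta)<+\infty$, and let $\zeta,\theta\in\R^n$ and $\lambda\in\R$.
\begin{itemize}
\item[(i)] If $(\zeta,\theta)\in\widehat N_{\mathcal R(r)}(\alpha,\beta)$, then $h(\alpha,\zeta)=h(\beta,-\theta)$ and
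$$(\zeta,\theta,h(\alpha,\zeta))\in\widehat N_{\epi(T)}(\alpha,\beta,r).$$
\item[(ii)] If $(\zeta,\theta,\lambda)\in\widehat N_{\epi(T)}(\alpha,\beta,r)$, then $(\zeta,\theta)\in\widehat N_{\mathcal R(r)}(\alpha,\beta)$ and
$$\lambda=h(\alpha,\zeta)=h(\beta,-\theta)\le0 .$$
\end{itemize}
\end{Theorem}

\begin{proof}
Write $\mu=h(\alpha,\zeta)$. We start with (ii).

(ii) The epigraph contains $\mathcal R(r)\times\{r\}$ and $\{(\alpha,\beta)\}\times[r,+\infty)$. Restricting the normal inequality to these two sets gives $(\zeta,\theta)\in\widehat N_{\mathcal R(r)}(\alpha,\beta)$ and $\lambda\le0$.

Apply Proposition \ref{Shift} with $(x,y,t)=(\alpha,\beta,r)$ and $s\ne r$ close to $r$, so that $\Delta=|s-r|$. The point $(x',\beta,s)$ lies in $\epi(T)$, within $O(\Delta)$ of $(\alpha,\beta,r)$. By (\ref{key}) and then the normal inequality,
$$(\lambda-\mu)(s-r)\le\langle\zeta,x'-\alpha\rangle+\lambda(s-r)+o(|s-r|)\le o(|s-r|).$$
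As $s-r$ may have either sign, $\lambda=\mu=h(\alpha,\zeta)$.

By (\ref{rev}), $(\theta,\zeta,\lambda)$ is a Fr\'echet normal to $\epi(T^-)$ at $(\beta,\alpha,r)$. The equality just proved, applied to $-F$, gives $\lambda=h^-(\beta,\theta)=h(\beta,-\theta)$.

(i) Let $(x,y,t)\in\epi(T)$ be at a small distance $\Delta>0$ from $(\alpha,\beta,r)$, and apply Proposition \ref{Shift} with $s=r$. The point $(x',y)$ lies in $\mathcal R(r)$, within $O(\Delta)$ of $(\alpha,\beta)$. By (\ref{key}) and then the normal inequality,
\begin{align*}
\langle\zeta,x-\alpha\rangle+\langle\theta,y-\beta\rangle+\mu(t-r)
&\le\langle\zeta,x'-\alpha\rangle+\langle\theta,y-\beta\rangle+o(\Delta)\\
&\le o(\Delta).
\end{align*}
Thus $(\zeta,\theta,\mu)\in\widehat N_{\epi(T)}(\alpha,\beta,r)$, and (ii) gives $\mu=h(\beta,-\theta)$.
\end{proof}

The two subdifferential formulas and the equality of dimensions \cite[Theorems 3.3, 3.5 and 3.9]{LN17} follow directly.

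\begin{Corollary}\label{Cor}
Let $0<r=T(\alpha,\beta)<+\infty$. Then
\begin{align*}
\widehat\partial T(\alpha,\beta)&=\{(\zeta,\theta)\in\widehat N_{\mathcal R(r)}(\alpha,\beta):h(\alpha,\zeta)=h(\beta,-\theta)=-1\},\\
\widehat\partial^\infty T(\alpha,\beta)&=\{(\zeta,\theta)\in\widehat N_{\mathcal R(r)}(\alpha,\beta):h(\alpha,\zeta)=h(\beta,-\theta)=0\},
\end{align*}
and $\dim\widehat N_{\mathcal R(r)}(\alpha,\beta)=\dim\widehat N_{\epi(T)}(\alpha,\beta,r)$.
\end{Corollary}

\begin{proof}
The two formulas are the cases $\lambda=-1$ and $\lambda=0$ of Theorem \ref{Main}. The theorem also shows that the linear map $\pi(\zeta,\theta,\lambda)=(\zeta,\theta)$ sends $N=\widehat N_{\epi(T)}(\alpha,\beta,r)$ bijectively onto $\widehat N_{\mathcal R(r)}(\alpha,\beta)$. Since $N$ is a convex cone, every vector of its span has the form $a-b$ with $a,b\in N$, and $\pi(a-b)=0$ forces $a=b$. So $\pi$ is an isomorphism between the spans of the two cones.
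\end{proof}

\begin{Remark}
For locally Lipschitz $F$, the same argument proves the proximal versions of Theorem \ref{Main} and Corollary \ref{Cor}, which are asserted in the closing remark of \cite{LN17}. Proximal normals are defined like Fr\'echet normals, with $O(\|q-p\|^2)$ in place of $o(\|q-p\|)$. In the Lipschitz case $\eta=O(\Delta)$, so the error in (\ref{key}) is $O(\Delta^2)$. One may then replace every $o(\Delta)$ by $O(\Delta^2)$ in the proof of Theorem \ref{Main}.
\end{Remark}

\end{document}
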